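\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\let\labelindent\relax
\usepackage{amsmath,amssymb,amsthm,mathrsfs,pifont,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathscr{B}}
\newcommand{\Hk}{\mathscr{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Tini}{T_{\mathrm{ini}}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\cir}[1]{\textup{\textcircled{\scriptsize #1}}}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Mechanistic Causality from the Shortest Time Series:\\ Exact Conditions for Linear and Nonlinear Systems}
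\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding which of two recorded signals drives the other is difficult when further inputs go unrecorded. The BeCaus test of Liu et al.\ separates six causal relations, but its main guarantee covers only linear time-invariant (LTI) systems whose outputs obey a static linear identity, and it assumes a rank condition on unobserved signals. In this paper, we replace these hypotheses by a necessary and sufficient condition: the recorded past must confine each output in at least one direction, and a latent partial cause must have an effect. For LTI systems with signals of dimensions $m$ and $p$ and memory at most $N$, a rank test succeeds for almost every input with $(m+p+1)N+\max(m,p)$ samples, plus one if $m,p\ge2$. No test can do with fewer. A linear-programming version tolerates small adversarial measurement errors. The same condition governs nonlinear systems. For an analytic, generically submersive system from a model family with $s$ unknown constants, $s+1$ samples suffice, and this bound is also sharp.
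\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Many systems in science and engineering can be observed but not experimented on. One then has to learn from a recorded trajectory whether a signal $\theta$ drives a signal $\psi$, is driven by it, shares a hidden driver with it, or is unrelated to it. Liu, Huang, Li, Yang, and Mei~\cite{Liu} formalized this question by calling a variable a mechanistic cause of another when the first is an input and the second an output of a dynamical system. Their BeCaus test chooses among six relations by solving fictitious control problems built from Hankel matrices.

Their main result, \cite[Theorem~3]{Liu}, proves that the test is correct for linear time-invariant (LTI) systems under three hypotheses. Two feedthrough blocks must be nonzero. Each block of the output equation must have linearly dependent rows. Finally, the Hankel matrix of all signals, including the hidden ones, must have the largest rank that the system allows. The second hypothesis forces some combination of the output sensors to read zero at all times, so it fails as soon as redundant sensors are removed. The third cannot be checked when an input is hidden. Delays and noise are left open in~\cite{Liu}, and nonlinear dynamics are explored in one numerical study. This raises three questions: which systems reveal their causal relation, how many samples does it take, and is linearity needed?

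\subsection{Literature Review}

\emph{Statistical and geometric methods:} Granger causality~\cite{Granger} compares prediction errors. Hidden components can be handled in autoregressive models under assumptions such as independent non-Gaussian noise~\cite{Geiger}. For coupled dynamical systems, Benk\H{o} et al.~\cite{Benko} infer directions and hidden drivers from the dimensions of delay embeddings, and Telcs et al.~\cite{Telcs} compare degrees of freedom. We share with these works the idea that causal structure shows in dimensions. Our dimensions are conditional on the past, and we decide them from a finite record.

\emph{Behavioral and structural methods:} The view of inputs as free variables, and of modeling as falsification, is due to Willems~\cite{Willems}. Conditions under which a Hankel matrix spans a behavior are given in~\cite{WRMM,MD}. Konkathi and Tangirala~\cite{KT} find candidate drivers of a linear system by partitioning an estimated constraint matrix, and observe that instantaneous relations make the choice ambiguous. The rank increments used below go back to the theory of system inversion~\cite{SM}, which has a discrete-time nonlinear counterpart~\cite{Grizzle}. One of our constructions uses the strongly reachable subspace of geometric control~\cite{TSH}.

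\emph{Short experiments:} Camlibel, van Waarde, and Rapisarda~\cite{CWR} determine the shortest experiment that identifies an LTI system, using rank increments of Hankel matrices. Sontag~\cite{Sontag} shows by a dimension count that $2r+1$ generic experiments distinguish all distinguishable parameters of an analytic model with $r$ parameters. Boull\'e et al.~\cite{Boulle} prove a zero-one law for identification from one input-response pair. In these works the inputs are known to be inputs and are measured. We adapt Sontag's counting idea to competing models that may choose their own hidden inputs, so that their number of unknowns grows with the record. For the six-relation problem, we know of no guarantee beyond~\cite{Liu}.

\subsection{Statement of Contributions}

Firstly, we characterize the causality-discoverable LTI systems (Theorem~\ref{thm:lti}). The condition allows delays and needs no redundant sensors. When it fails, a system with a different relation has exactly the same trajectories. With a long enough window, the condition is also necessary and sufficient for the original BeCaus test (Corollary~\ref{cor:becaus}).

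Secondly, we replace the rank hypothesis on hidden signals by an explicit record length, valid for every initial state and almost every input. We prove that this length cannot be reduced by even one sample. Controllability, observability, and stability are not assumed. Under small bounded measurement errors, we bound the error probability explicitly (Theorem~\ref{thm:noise}).

Thirdly, we prove a discoverability theorem for nonlinear systems (Theorem~\ref{thm:nl}). The condition is the same as in the linear case, and it suffices to have more samples than the true model has unknown constants. No bound on the order or on the number of latent inputs has to be supplied. The theorem covers $\tanh$ models of the kind studied numerically in~\cite{Liu}.

\subsection{Organization}

Section~\ref{sec:pre} introduces innovation spaces, and Section~\ref{sec:prob} states the problem. Sections~\ref{sec:lti} and~\ref{sec:nl} treat linear and nonlinear systems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} concludes.

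\section{Notations, Definitions, and Preliminaries}\label{sec:pre}

\subsection{Basic Notations}

The recorded signal is $w=\col(\theta,\psi)$, with $\theta(t)\in\R^m$, $\psi(t)\in\R^p$, $m,p\ge1$, and $q=m+p$. The index sets of the two blocks are $I_\theta$ and $I_\psi$, and the projections onto them are $\pi_\theta$ and $\pi_\psi$. We write $z_S$ for the subvector indexed by $S$, and $w_{[a,b]}=\col(w(a),\dots,w(b))$. The Hankel matrix $\Hk_L(w)$ of a record $w_{[1,T]}$ has the columns $w_{[t,t+L-1]}$, $1\le t\le T-L+1$. ``Null'' and ``almost every'' (a.e.) refer to Lebesgue measure.

For a subspace $V\subseteq(\R^q)^T$ and $1\le t\le T$, let
\[
V\at t=\{z(t): z\in V,\ z_{[1,t-1]}=0\}\subseteq\R^q .
\]

\begin{lemma}\label{lm:count}
If $V\subseteq W$ are subspaces of $(\R^q)^T$, then $V\at t=W\at t$ for all but at most $\dim W-\dim V$ values of $t$.
\end{lemma}
\begin{proof}
We have $V\at t\subseteq W\at t$. Repeated use of rank-nullity gives $\dim V=\sum_t\dim V\at t$, and likewise for $W$.
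\end{proof}

The \emph{signature} of a subspace $\V\subseteq\R^q$ is the triple $(\dim\pi_\theta\V,\dim\pi_\psi\V,\dim\V)$. It determines whether $\V$ has each of the following properties:
\begin{center}
\begin{tabular}{ll}
\cir1 $\pi_\theta\V\ne\R^m$; & \cir3 $\pi_\theta$ is injective on $\V$;\\
\cir2 $\pi_\psi\V\ne\R^p$; & \cir4 $\pi_\psi$ is injective on $\V$.
\end{tabular}
\end{center}
Each property passes from $\V$ to all its subspaces.

\subsection{Behaviors and Innovation Spaces}

Consider a system
\begin{equation}\label{eq:sys}
x(t+1)=f(x(t),u(t)),\quad w(t)=g(x(t),u(t)),
\end{equation}
where $t\ge1$ and $f,g$ are $C^\infty$ on $\R^n\times\R^k$. The vector $u$ collects all inputs, recorded or not. Delays are absorbed in the state. The system is LTI if $f=Ax+Bu$ and $g=Cx+Du$. We call it \emph{regular} if it is LTI, or if $f,g$ are real analytic and the Jacobian of $f$ with respect to $(x,u)$ has rank $n$ at some point. The latter is the usual assumption of generic submersivity~\cite{Grizzle}.

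A \emph{run} is a sequence $\omega=(x(1),u(1),u(2),\dots)$. Its shift is $\sigma\omega=(x(2),u(2),\dots)$, and its record is $\Phi_T(\omega)=w_{[1,T]}$. We regard $\Phi_T$ as a function of $(x(1),u_{[1,T]})$, with Jacobian $\partial\Phi_T$ and partial Jacobian $\partial_u\Phi_T$. The \emph{behavior} of an LTI system is the family of subspaces $\bv_T=\im\Phi_T$.

\begin{definition}[Innovation Spaces]
For a run $\omega$ and $T\ge t$, let
\[
\J_t(\omega)=(\im\partial_u\Phi_T(\omega))\at t,\quad
\K_t(\omega)=(\im\partial\Phi_T(\omega))\at t .
\]
\end{definition}

These spaces do not depend on $T$. They contain the directions in which $w(t)$ can be steered, to first order, without changing the earlier samples. The initial state is held fixed in $\J_t$ and may vary in $\K_t$. For LTI systems neither space depends on $\omega$, and $\K_t=\bv_t\at t$.

\begin{lemma}\label{lm:stab}
For a regular system, the following hold.
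\begin{enumerate}[label=(\roman*)]
\item There is a smallest $\nu\in\{0,\dots,n\}$ such that $\J_{\nu+1}=\K_{\nu+1}$ a.e. We call it the \emph{memory}.
\item For all $t>\nu$, a.e.\ $\J_t=\K_t$, and this space has a signature $(\alpha,\beta,\kappa)$ that depends on neither $t$ nor $\omega$. Moreover, $\kappa\le k$. For LTI systems it is one fixed space $\J$.
\item If $(\alpha,\beta,\kappa)$ has one of the properties \cir1--\cir4, then a.e.\ every $\J_t$, $t\ge1$, has it. If $(\alpha,\beta,\kappa)$ lacks the property, then a.e.\ every $\K_t$, $t\ge1$, lacks it.
\end{enumerate}
\end{lemma}

\begin{proof}
Each entry of the signature of $\J_t$ or $\K_t$ is a difference of ranks of two analytic matrices. For instance, $\dim\pi_\theta\K_t$ is the rank of the Jacobian of $(w_{[1,t-1]},\theta(t))$ minus that of $w_{[1,t-1]}$. Hence these signatures are a.e.\ constant. Lemma~\ref{lm:count}, applied to $\im\partial_u\Phi_{n+1}\subseteq\im\partial\Phi_{n+1}$, gives (i).

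For every run,
\begin{equation}\label{eq:chain}
\J_t(\sigma\omega)\subseteq\J_{t+1}(\omega)\subseteq\K_{t+1}(\omega)\subseteq\K_t(\sigma\omega).
\end{equation}
For the first inclusion, leave $u(1)$ unchanged. For the last, note that a variation of $(x(1),u(1))$ affects later samples only through $x(2)$. In the analytic case, $f$ is a submersion outside a null set, so preimages of null sets under $\sigma$ are null. In the LTI case the run plays no role. Thus, if $\J_t=\K_t$ a.e., all four spaces in~\eqref{eq:chain} coincide a.e., and (ii) follows by induction. The bound on $\kappa$ follows from $\kappa(T-\nu)\le\rank\partial_u\Phi_T\le kT$ as $T\to\infty$.

Iterating~\eqref{eq:chain} gives $\J_t(\sigma^\nu\omega)\subseteq\J_{t+\nu}(\omega)\subseteq\K_t(\sigma^\nu\omega)$. For a.e.\ $\omega$, these three spaces have their generic signatures, and the middle one is $(\alpha,\beta,\kappa)$. The properties pass to subspaces, which proves (iii).
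\end{proof}

We call $(\alpha,\beta,\kappa)$ the signature of the system. We also use two known results.

\begin{lemma}[Sard~\cite{Sard}]\label{lm:sard}
For a $C^\infty$ map from a second-countable manifold to $\R^d$, the image of the set where the differential is not onto is null.
\end{lemma}

\begin{lemma}[{\cite[Theorem~1.1]{LPP}}]\label{lm:lpp}
Let a random vector $\xi$ have independent entries with densities at most $\rho$. If $Q$ has $d$ orthonormal rows, then $Q\xi$ has a density bounded by $(\sqrt2\rho)^d$.
\end{lemma}

\section{Causal Relations and Problem Statement}\label{sec:prob}

\subsection{Causal Relations}

A recorded variable is an \emph{input} of~\eqref{eq:sys} if it is a block of $u$, which $g$ copies into $w$. Otherwise it is an \emph{output}. The remaining block $v$ of $u$ is the latent input. The structures of~\cite{Liu} are:
\begin{enumerate}[label=(\Roman*)]
\item \emph{Independence}: $u=\col(\theta,\psi)$ (Relation 1).
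\item \emph{Full causality}: $u=\theta$ (Relation 2) or $u=\psi$ (Relation 3).
\item \emph{Partial causality}: $u=\col(\theta,v)$ (Relation 4) or $u=\col(\psi,v)$ (Relation 5).
\item \emph{Latent common cause}: $u=v$ (Relation 6).
\end{enumerate}
We call $v$ \emph{active} if $\Phi_T$ depends on $v$ for some $T$.

\subsection{Problem Formulation}

The task is to name the relation from one record $w_{[1,T]}$, with the dynamics, the initial state, and $v$ unknown. Our results concern the following class.

\begin{definition}[Oriented Systems]\label{def:or}
A regular system is \emph{oriented} if
\begin{enumerate}[label=(\roman*)]
\item $\alpha<m$ whenever $\theta$ is an output, and $\beta<p$ whenever $\psi$ is an output;
\item $v$ is active whenever the relation is 4 or 5.
\end{enumerate}
\end{definition}

The \emph{apparent relation} of a system is the one that Table~\ref{tab} assigns to its signature.

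\begin{table}[ht]
\centering
\caption{Decision table. A dash marks a property that is not consulted.}\label{tab}
\begin{tabular}{c|c|c|c|c|l}
\cir1&\cir2&\cir3&\cir4&Structure&Relation\\\hline
\no&\no&--&--&(I)&1: no relation\\
\no&\yes&\yes&--&(II)&2: $\theta\to\psi$\\
\yes&\no&--&\yes&(II)&3: $\psi\to\theta$\\
\no&\yes&\no&--&(III)&4: $\theta,(v)\to\psi$\\
\yes&\no&--&\no&(III)&5: $\psi,(v)\to\theta$\\
\yes&\yes&--&--&(IV)&6: $(v)\to\theta,\psi$
\end{tabular}
\end{table}

\begin{lemma}\label{lm:app}
The apparent relation of a regular system is its true relation if and only if the system is oriented.
\end{lemma}

\begin{proof}
If $\theta$ is an input, varying $\theta(t)$ alone shows that $\alpha=m$. Likewise, $\beta=p$ if $\psi$ is an input. So the first two columns identify the outputs correctly exactly when Definition~\ref{def:or}(i) holds.

It remains to separate Relations 2 and 4, since Relations 3 and 5 are symmetric to them. If $v$ is absent or inactive, an input variation that leaves $\theta_{[1,t]}$ unchanged leaves $w(t)$ unchanged, so \cir3 holds. If $v$ is active, then $\partial_v\Phi_T\ne0$ a.e.\ for some $T$. Take a variation of $v$ alone with a nonzero response. The first nonzero sample of this response lies in some $\J_t$ and has zero $\theta$-part. By Lemma~\ref{lm:stab}(iii), the system lacks \cir3.
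\end{proof}

\begin{remark}\label{rm:suff}
For an LTI system, let $\mathscr T_L$ be the Toeplitz matrix of the map $u_{[1,L]}\mapsto w_{[1,L]}$. Then $\beta=\rank\mathscr T^\psi_{n+1}-\rank\mathscr T_n$, where $\mathscr T^\psi_{n+1}$ omits the rows of $\theta(n+1)$. The formula for $\alpha$ is symmetric.

There are also simple sufficient conditions for any regular system. Let $h=\dim v$, and let $r_0$ be the generic rank of $D_\theta=\partial\psi(t)/\partial\theta(t)$. In Relations 2 and 4, $\J_t$ contains the $m$-dimensional space $\im\col(I,D_\theta)$, and $\kappa\le m+h$. Hence $\beta\le r_0+h$. In Relation 6, $\alpha,\beta\le\kappa\le h$. So a system is oriented if $r_0<p$ in Relation 2, if $v$ is active and $r_0+h<p$ in Relation 4, and if $h<\min(m,p)$ in Relation 6.
\end{remark}

\section{Causal Inference for LTI Systems}\label{sec:lti}

Fix a window length $N\ge1$. For $S\subseteq\{1,\dots,q\}$ and $t>N$, let
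\[
\phi_S(t)=\col(w_{[t-N,t-1]},w_S(t))\in\R^{qN+|S|}.
\]
We say that $S$ \emph{explains} a coordinate $i\notin S$ if some $\gamma$ satisfies
\begin{equation}\label{eq:law}
w_i(t)-\gamma^\top\phi_S(t)=0,\qquad N<t\le T.
\end{equation}
This is a comparison of the ranks of two submatrices of $\Hk_{N+1}(w)$.

\begin{definition}[Innovation Test]\label{def:test}
Accept
\begin{itemize}
\item[\cir1] if some $i\in I_\theta$ is explained by $I_\theta\setminus\{i\}$;
\item[\cir2] if some $i\in I_\psi$ is explained by $I_\psi\setminus\{i\}$;
\item[\cir3] if every $i\in I_\psi$ is explained by $I_\theta$;
\item[\cir4] if every $i\in I_\theta$ is explained by $I_\psi$.
\end{itemize}
Return the relation given by Table~\ref{tab}.
\end{definition}

Let $\chi=1$ if $\min(m,p)\ge2$ and $\chi=0$ otherwise, and put
\begin{equation}\label{eq:Tstar}
T^\star=(q+1)N+\max(m,p)+\chi .
\end{equation}

\begin{theorem}[Causality-Discoverable LTI Systems]\label{thm:lti}
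Consider LTI systems in Relations 1--6 with memory at most $N$. These include all systems of order at most $N$.
\begin{enumerate}[label=(\roman*)]
\item If $T\ge T^\star$, the innovation test returns the apparent relation for every $x(1)$ and a.e.\ input. For any $T$, it does so on every record with $\im\Hk_{N+1}(w)=\bv_{N+1}$. In both cases, it is correct if and only if the system is oriented.
\item A system is not oriented if and only if there is an LTI system with the same behavior in which one of its outputs is an input, or in which Relation 4 or 5 is replaced by Relation 2 or 3, respectively. The second system can be chosen of the same order.
\item If $T<T^\star$, every Borel map from records to relations errs, for some oriented system, on a set of $(x(1),u_{[1,T]})$ of positive measure.
\end{enumerate}
\end{theorem}

We say that $S$ \emph{fixes} $i$ on a subspace $\V\subseteq\R^q$ if $z\in\V$ and $z_S=0$ imply $z_i=0$. The proof rests on the following estimate, which shows that a false law is unlikely to fit the record.

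\begin{lemma}\label{lm:acc}
Let $\nu\le N<T$, suppose that $S$ does not fix $i$ on $\J$, and let $d=qN+|S|$. Fix $x(1)$, and let the entries of $u_{[1,T]}$ be independent with densities at most $\rho$. For $M,R,\delta>0$, consider the event that $\|w\|_\infty\le R$ and that some $\gamma$ with $\|\gamma\|_1\le M$ makes all residuals in~\eqref{eq:law} at most $\delta$ in modulus. Its probability is at most
\[
(1+2MR/\delta)^d\,(6\rho b\delta)^{T-N},
\]
where $b$ depends only on the system and on $N$.
\end{lemma}

\begin{proof}
Since $\J=\J_{N+1}$, some input $\bar u_{[1,N+1]}$ has a zero-state response $\bar w$ with
\[
\bar w_{[1,N]}=0,\quad \bar w_S(N+1)=0,\quad \bar w_i(N+1)=1 .
\]
Choose $b\ge\|\bar u\|_2$, uniformly over the finitely many pairs $(S,i)$. For $N<t\le T$, let column $t$ of a matrix $U$ be the input that equals $\bar u$ on $[t-N,t]$ and vanishes elsewhere.

For fixed $\gamma$, the vector of residuals is an affine function $\Gamma u+c$ of the input. Column $t$ of $U$ contributes $0$ to the residuals before time $t$ and $1$ to the residual at time $t$. Hence $\det(\Gamma U)=1$. Write $\Gamma=PQ$, where $P$ is square and $Q$ has orthonormal rows. Hadamard's inequality gives
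\[
1=|\det P|\,|\det(QU)|\le|\det P|\,b^{T-N}.
\]
By Lemma~\ref{lm:lpp}, the residual vector has a density bounded by $(\sqrt2\rho b)^{T-N}$, whatever $\gamma$ is. It therefore lies in $[-2\delta,2\delta]^{T-N}$ with probability at most $(6\rho b\delta)^{T-N}$.

By the usual volume bound, the ball $\|\gamma\|_1\le M$ has a $(\delta/R)$-net in the $1$-norm with at most $(1+2MR/\delta)^d$ points. When $\|w\|_\infty\le R$, moving $\gamma$ to a nearest net point changes each residual by at most $\delta$. A union bound over the net completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
\textbf{Part (i).} Let $\V=(\im\Hk_{N+1}(w))\at{N+1}$. A linear functional factors through a linear map exactly when it vanishes on the kernel of that map. Hence $S$ explains $i$ if and only if $S$ fixes $i$ on $\V$. Also, $\pi_\theta\V\ne\R^m$ if and only if $\pi_\theta\V$ misses some unit coordinate vector, and likewise for $\psi$. So the test accepts exactly the properties that $\V$ has.

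The columns of $\Hk_{N+1}(w)$ lie in $\bv_{N+1}$, so $\V\subseteq\K_{N+1}=\J$. Equality holds if the columns span $\bv_{N+1}$, which settles that case. On any record, every property of $\J$ is accepted, and we only have to exclude false acceptances.

Suppose that $S$ does not fix $i$ on $\J$, and that
\begin{equation}\label{eq:d}
qN+|S|\le T^\star-N-1 .
\end{equation}
Apply Lemma~\ref{lm:acc} with standard Gaussian inputs and $T\ge T^\star$. Let $\delta\to0$, and then $M,R\to\infty$. It follows that $S$ explains $i$ only for a null set of inputs.

For \cir1 and \cir2, $|S|$ is $m-1$ or $p-1$, so~\eqref{eq:d} holds. Once these two are decided correctly, \cir3 is consulted only if $\beta<p$. It can be accepted falsely only if $\J$ contains a nonzero vector with zero $\theta$-part. Then $1\le\beta<p$, so $p\ge2$ and $\max(m,p)+\chi\ge m+1$. Thus~\eqref{eq:d} holds for $S=I_\theta$. The case of \cir4 is symmetric. Lemma~\ref{lm:app} gives the last assertion.

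\textbf{Part (ii).} Since $\J=\bv_t\at t$ for large $t$, systems with the same behavior have the same signature. The proof of Lemma~\ref{lm:app} then gives the ``if'' direction. Conversely, an inactive $v$ can be deleted without changing the behavior. By symmetry, it remains to show that $\theta$ can be made an input whenever $\alpha=m$.

Let $\mathcal S_t$ be the space of states $x(t)$ reachable from $x(1)=0$ with $w_{[1,t-1]}=0$. These spaces increase with $t$. Their union $\mathcal S$ satisfies $\J=C\mathcal S+\im D$ and
\begin{equation}\label{eq:inv}
e\in\mathcal S,\ Ce+Du=0\ \Longrightarrow\ Ae+Bu\in\mathcal S .
\end{equation}
Since $\alpha=m$, the space $\J$ has a basis matrix $E$ whose $\theta$-rows are $[I_m\ \ 0]$. Write $E=CX+DY$ with $\im X\subseteq\mathcal S$, and consider
\begin{equation}\label{eq:twin}
\begin{aligned}
x'(t+1)&=Ax'(t)+(AX+BY)u'(t),\\
w(t)&=Cx'(t)+Eu'(t).
\end{aligned}
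\end{equation}

Given a trajectory of the original system, set $x'(1)=x(1)$ and $e=x-x'$. If $e(t)\in\mathcal S$, then $w(t)-Cx'(t)=Ce(t)+Du(t)\in\J$, and we define $u'(t)$ by equating this vector with $Eu'(t)$. At time $t$ we then have
\begin{align*}
0&=C(e-Xu')+D(u-Yu'),\\
e(t+1)&=A(e-Xu')+B(u-Yu').
\end{align*}
By~\eqref{eq:inv}, $e(t+1)\in\mathcal S$. So~\eqref{eq:twin} reproduces the trajectory.

For the reverse inclusion, note that the free responses of the two systems agree. The response of~\eqref{eq:twin} to an impulse $a$ at time $t$ consists of $t-1$ zeros, followed by the response of the original system from the state $Xa$ to the input $Ya,0,0,\dots$. Since $Xa\in\mathcal S_\tau$ for all large $\tau$, the original system can reach $Xa$ after $t-1$ zero samples, from a suitable initial state. By linearity, the behaviors are equal.

The $\theta$-rows of~\eqref{eq:twin} read $\theta=C_\theta x'+u_1'$, where $u'=\col(u_1',u_2')$. Substituting $u_1'=\theta-C_\theta x'$ gives a system of order $n$ with the same behavior and with input $\col(\theta,u_2')$.

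\textbf{Part (iii).} A test may ignore samples, so we take $T=T^\star-1$. By symmetry, let $m\ge p$. Since $\Phi_T$ is linear and onto $\bv_T$, being correct for a.e.\ run is the same as being correct for a.e.\ $w\in\bv_T$. We construct a system $\Sigma_0$ and a family $\Sigma_G$, with a different relation, that no test can separate.

\emph{Step 1: the systems.} A difference equation
\[
y(t)=\sum_{j=1}^NF_jy(t-j)+\sum_{j=0}^NH_ju(t-j),\quad t>N,
\]
is realized by $y=x_1+H_0u$ and $x_j(t+1)=x_{j+1}(t)+F_jy(t)+H_ju(t)$ for $1\le j\le N$, with $x_{N+1}=0$. The initial state makes $y_{[1,N]}$ arbitrary. If $w$ lists the entries of $u$ and $y$, then $\J_1=\K_{N+1}=\{y=H_0u\}$, so the memory is at most $N$. We realize all equations below in this way.

If $p=1$, let $\Sigma_0$ have Relation 1, and put $Z=\{m\}$ and $S=I_\theta\setminus\{m\}$. Let $\Sigma_G$ have the inputs $\psi$ and $v\in\R^{m-1}$, with $w_S=v$ and
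\begin{equation}\label{eq:G}
w_Z(t)=G\phi_S(t),\qquad t>N .
\end{equation}
For every $G$, this system has $\alpha=m-1$. It is oriented and has Relation 5, or Relation 3 if $m=1$.

If $p\ge2$, put $Z=I_\psi\setminus\{m+1\}$ and $S=I_\theta$. Let $\Sigma_0$ have the inputs $\theta$ and $v$, with $w_Z=v$ and $\psi_1(t)=\theta_1(t-N)$ for $t>N$. Obtain $\Sigma_G$ by replacing $w_Z=v$ with~\eqref{eq:G}. All these systems have $\beta<p$ and are oriented. The relation is 4 for $\Sigma_0$ and 2 for $\Sigma_G$.

In both cases $T-N=qN+|S|$, so the matrix
\[
\Xi(w)=[\phi_S(N+1)\ \cdots\ \phi_S(T)]
\]
is square.

\emph{Step 2: $\Xi(w)$ is invertible for a.e.\ $w\in\bv_T(\Sigma_0)$.} The determinant is a polynomial, so one example suffices. Order the $q$ channels, starting with $\theta_1,\psi_1$ if $p\ge2$. Let $d_j=N+1$ if the $j$-th channel belongs to $S$, and $d_j=N$ otherwise. Let the $j$-th channel be a unit impulse at time $t_j=d_1+\dots+d_j$, and put $t_0=0$. The $d_j$ rows of $\Xi$ from this channel are the unit vectors at positions $t_{j-1}+1,\dots,t_j$. Hence $\Xi$ is a permutation matrix. If $p\ge2$, then $t_1=N+1$ and $t_2=2N+1$, so the equation for $\psi_1$ holds.

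\emph{Step 3: no test separates the systems.} A record of $\Sigma_G$ has linear coordinates $a$, consisting of $w_{[1,N]}$ and the later inputs. Denote this record by $\Lambda(a,G)$. The map $\Lambda$ is polynomial and takes values in $\bv_T(\Sigma_0)$. Its domain has the same dimension as $\bv_T(\Sigma_0)$, because $G$ has $|Z|(T-N)$ entries.

Suppose that a Borel test is a.e.\ correct for each $\Sigma_G$. By Fubini's theorem, the set $\mathcal N$ of pairs $(a,G)$ at which it errs is null. Since $\Lambda$ is smooth and the dimensions agree, $\Lambda(\mathcal N)$ is null in $\bv_T(\Sigma_0)$. If $\Xi(w)$ is invertible, then~\eqref{eq:G} can be solved for $G$, so $w$ lies in the image of $\Lambda$. By Step 2, the test therefore returns the relation of the systems $\Sigma_G$ on a.e.\ record of $\Sigma_0$. This answer is wrong for $\Sigma_0$.
\end{proof}

\begin{remark}
Any input can be redescribed as an output that copies a latent input. Every behavior therefore has a description with Relation 6, and an informative test has to prefer descriptions with recorded inputs and without idle latent ones. Both the BeCaus test and ours do so. Part (ii) says that the oriented systems are exactly those for which this preference cannot mislead.
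\end{remark}

The BeCaus test uses a past window of length $\Tini$, larger than the lag $\ell$ of the system with all signals included. By~\cite{MD} and projection, the \emph{identifiable time series} of~\cite[Definition~4]{Liu} satisfy $\im\Hk_L(w)=\bv_L$ for all $L\le\Tini+2$.

\begin{corollary}\label{cor:becaus}
On identifiable time series, the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\Tini\ge\nu$, the BeCaus test is correct if and only if the system is oriented.
\item Under the hypotheses of~\cite[Theorem~3]{Liu}, the system is oriented, and the innovation test with $N=\Tini$ is correct even if $\Tini<\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The BeCaus test examines the two-step continuations of a recorded window. Its first two questions ask whether each future of $\theta$, respectively $\psi$, has exactly one completion. Its last two ask whether, after a feasible first step, some second value of $\psi$, respectively $\theta$, is infeasible. Each step ranges over a translate of $\J$. So the four answers are positive exactly when $\alpha=\kappa=m$, $\beta=\kappa=p$, $\beta<p$, and $\alpha<m$, respectively. Comparing with~\cite[Table~I]{Liu} and using the proof of Lemma~\ref{lm:app} gives the claim.

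(ii) The dependent rows give each output a static linear identity, so the projection of $\K_1$ onto that output is proper. The nonzero feedthrough makes $v$ active. Since $\J\subseteq\K_{N+1}\subseteq\K_1$, the system is oriented. The innovation test reads the properties of $\K_{N+1}$. This space has every property of $\K_1$ and lacks every property that $\J$ lacks, which settles Relations 1, 4, 5, and 6. In Relations 2 and 3 all inputs are recorded, so $\nu\le\ell<N$ and Theorem~\ref{thm:lti}(i) applies.
\end{proof}

Now suppose that we only see $\tilde w$, with $\|\tilde w-w\|_\infty\le\varepsilon$ for a known $\varepsilon>0$. The errors may depend on the whole trajectory. The \emph{robust innovation test} says that $S$ explains $i$ if the linear program
\begin{equation}\label{eq:lp}
\|\gamma\|_1\le M,\quad
\max_{N<t\le T}|\tilde w_i(t)-\gamma^\top\tilde\phi_S(t)|\le(1+M)\varepsilon
\end{equation}
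is feasible, where $\tilde\phi_S$ is formed from $\tilde w$. It then proceeds as in Definition~\ref{def:test}.

\begin{theorem}[Measurement Errors]\label{thm:noise}
Consider an oriented LTI system with memory at most $N$. There are constants $M_0$ and $b$, depending only on the system and on $N$, with the following property. Let $T\ge T^\star$, $M\ge M_0$, and $R>0$. Fix $x(1)$, and let the entries of $u_{[1,T]}$ be independent with densities at most $\rho$. Then the robust test errs with probability at most
\begin{multline*}
\Pr(\|w\|_\infty>R)\\
+(q+1)\Big(1+\frac R\varepsilon\Big)^{T^\star-N-1}\big(12\rho b(1+M)\varepsilon\big)^{T-N}.
\end{multline*}
\end{theorem}

\begin{proof}
If $S$ fixes $i$ on $\J=\K_{N+1}$, one vector $\gamma$ satisfies~\eqref{eq:law} on all trajectories. Let $M_0$ bound the $1$-norms of these finitely many vectors. They satisfy~\eqref{eq:lp}, so every property of $\J$ is accepted.

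As in the proof of Theorem~\ref{thm:lti}(i), an error then requires~\eqref{eq:lp} to be feasible for one of at most $q+1$ pairs $(S,i)$, each satisfying~\eqref{eq:d} and such that $S$ does not fix $i$ on $\J$. Indeed, at most $q$ pairs come from \cir1 and \cir2, and one pair suffices to refute whichever of \cir3 and \cir4 is consulted. A solution of~\eqref{eq:lp} has residuals at most $\delta=2(1+M)\varepsilon$ on the exact record. Apply Lemma~\ref{lm:acc} to each pair.
\end{proof}

For bounded inputs and fixed $T$, the error probability is thus $O(\varepsilon^{T-T^\star+1})$. If, in addition, $A$ is Schur stable and $12\rho b(1+M)\varepsilon<1$, it decays exponentially in $T$ at a fixed noise level.

\section{Causal Inference for Nonlinear Systems}\label{sec:nl}

Some restriction on the dynamics is unavoidable, since every finite record is produced by an autonomous polynomial system. We express it through a \emph{library}, which is a countable set of families $(f_\lambda,g_\lambda)$ of systems~\eqref{eq:sys}. Within a family, $\lambda$ ranges over an open subset of $\R^r$, and the maps are jointly $C^\infty$ in $(\lambda,x,u)$. Each family has its own $r$, $n$, and $k$. Its \emph{size} is $s=r+n$, the number of unknown constants. For example, one library can hold all polynomial systems and all $\tanh$ networks, of all orders.

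A \emph{fit} consists of a family, a parameter, and a run that reproduce the record. A fit alone proves nothing, because the system $w=v$ fits every record. We therefore also examine its innovation spaces.

\begin{definition}[Nonlinear Innovation Test]
Accept a property among \cir1--\cir4 if there is a fit of size less than $T$ whose spaces $\J_1,\dots,\J_T$ all have that property. Return the relation given by Table~\ref{tab}.
\end{definition}

\begin{theorem}[Causality-Discoverable Nonlinear Systems]\label{thm:nl}
Let a regular system in one of Relations 1--6 belong to a family of size $s$ in the library, and let $T\ge s+1$. For a.e.\ $(x(1),u_{[1,T]})$, the nonlinear innovation test returns the apparent relation. Hence it is a.e.\ correct if and only if the system is oriented. Moreover, there are libraries of oriented systems for which no Borel test is a.e.\ correct on every member when $T$ equals the largest size.
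\end{theorem}

The difficulty is that a competing fit is chosen after the record is seen. Its parameter and its latent input need not be generic, even when the true run is. The next lemma controls all fits at once, including the singular ones.

\begin{lemma}\label{lm:tan}
Let $F$ and $G$ be $C^\infty$ maps from open subsets of Euclidean spaces into $\R^d$. For a.e.\ $a$, every $c$ with $G(c)=F(a)$ satisfies
\[
\im\partial F(a)\subseteq\im\partial G(c).
\]
\end{lemma}

\begin{proof}
For each nonempty $I\subseteq\{1,\dots,d\}$, let $\mathcal M_I$ be the set of pairs $(a,c)$ such that $F_I(a)=G_I(c)$ and $[\partial F_I(a),\,-\partial G_I(c)]$ has full row rank. By the implicit function theorem, $\mathcal M_I$ is a manifold whose tangent space is the kernel of this matrix. By Lemma~\ref{lm:sard}, a.e.\ $a$ is a regular value of all the projections $\mathcal M_I\ni(a,c)\mapsto a$.

Fix such an $a$, and let $G(c)=F(a)$. If $[\partial F(a),\,-\partial G(c)]=0$, there is nothing to prove. Otherwise, let $I$ index a basis of its rows. Then $(a,c)\in\mathcal M_I$. Since $a$ is a regular value, for each $\dot a$ there is a $\dot c$ with $\partial F_I(a)\dot a=\partial G_I(c)\dot c$. The other rows are combinations of those in $I$, so $\partial F(a)\dot a=\partial G(c)\dot c$.
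\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
Let $F=\Phi_T$ be the record map of the true system. For each family, let $G$ map $(\lambda,x'(1),u'_{[1,T]})$ to the resulting record. The library is countable. So a.e.\ true run $\omega$ satisfies Lemma~\ref{lm:stab}(iii) for all $t\le T$, and Lemma~\ref{lm:tan} for all families. Fix such a run and one of the four properties.

\textbf{The system has the property.} The true system with the true run is a fit of size $s<T$. By Lemma~\ref{lm:stab}(iii), all its spaces $\J_t$ have the property. So the property is accepted.

\textbf{The system lacks the property.} Take any fit $c$ of size $s'<T$, and put $W=\im\partial G(c)$ and $V=\im\partial_{u'}G(c)$. Then $\dim W-\dim V\le s'<T$. By Lemma~\ref{lm:count}, $W\at t=V\at t$ for some $t\le T$. By Lemma~\ref{lm:tan},
\[
\K_t(\omega)=(\im\partial F(\omega))\at t\subseteq W\at t=V\at t .
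\]
The left side lacks the property by Lemma~\ref{lm:stab}(iii). Hence so does the right side, which is the space $\J_t$ of the fit. So the property is rejected.

The test thus returns the apparent relation, and Lemma~\ref{lm:app} applies.

For the last claim, take $p=1$ and the library consisting of $\Sigma_0$ and the family $\Sigma_G$ from the proof of Theorem~\ref{thm:lti}(iii). The former has size $0$. The latter has $r=qN+m-1$ and $n=N$, so its size is $T^\star-1$. That proof shows that no Borel test succeeds at this length.
\end{proof}

\begin{remark}
The test does not use the value of $s$. Also, the rejection argument does not require the true system to be in the library. For a regular system outside the library, or for a record that is too short, a true input is therefore still almost never declared an output.
\end{remark}

\section{Comparisons with the BeCaus Guarantee}\label{sec:ex}

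Besides their Theorem~3, Liu et al.\ list weaker sufficient conditions in~\cite[Remark~3]{Liu}. For Structure (II), that condition agrees with ours. For Structures (III) and (IV), it still requires static identities and direct feedthrough.

\begin{example}[Structure (II)]
The system of~\cite[Example~2]{Liu} has $m=p=1$, order and lag $2$, and no feedthrough. So $\beta=0$ and it is oriented. With $N=2$, the innovation test needs $7$ samples. An identifiable time series needs a Hankel matrix of depth at least $5$ and rank at least $7$, and hence at least $11$ samples.
\end{example}

\begin{example}[Structure (III), with delays]
Let
\[
\psi_1(t)=\theta(t-1)+v(t-1),\qquad\psi_2(t)=v(t-2).
\]
There is no feedthrough and no static identity, so no guarantee of~\cite{Liu} applies. Since $\psi_2(t)=\psi_1(t-1)-\theta(t-2)$, we have $\J_2=\K_3=\{\psi_2=0\}$. The signature is $(1,1,2)$, and the system is oriented. With $N=2$, the test returns Relation 4 from $10$ samples for a.e.\ input.
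\end{example}

\begin{example}[Structure (IV)]
By Remark~\ref{rm:suff}, every LTI system in Relation 6 with $h<\min(m,p)$ latent inputs is oriented. If $n+h\ge\min(m,p)$, the conditions of~\cite{Liu} cover only a null set of these systems.

The number of latent inputs matters. In~\cite[Example~4]{Liu}, two latent inputs drive $\theta_1$ and $\psi_1$, while $\theta_2=\psi_2=0$. For the pair $(\theta_1,\psi_1)$ alone, $\J_2$ contains $\col(1,1)$ and $\col(1,6.5)$. Hence $\J=\R^2$, and this pair has the behavior of two free signals. The common-cause verdict there rests on the two zero coordinates.
\end{example}

\begin{example}[Nonlinear dynamics]
Let
\begin{align*}
x(t+1)&=\tanh(Ax(t)+B_1\theta(t)+B_2v(t)),\\
\psi(t)&=Cx(t),
\end{align*}
where $[A,B_1,B_2]$ has full row rank, so that the system is regular. Without $v$, this is the form of the case study in~\cite[Section~V-B]{Liu}. By Remark~\ref{rm:suff}, the system is oriented if $v$ is absent, or if $v$ is active and $h<p$. With all matrices and the initial state unknown, Theorem~\ref{thm:nl} recovers the relation from $n(n+m+h+p+1)+1$ samples of a.e.\ run.
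\end{example}

\section{Conclusion and Discussion}\label{sec:end}

Three integers, the dimensions of an innovation space and of its two projections, determine which causal relation a system displays. For LTI systems, we have characterized when this is the true relation, constructed an indistinguishable system when it is not, and found the exact worst-case record length. For regular nonlinear systems, the same decision can be made once the samples outnumber the unknown constants.

Several questions remain. The nonlinear test requires exact data and a search over fits, and we give no efficient algorithm for that search. The construction of indistinguishable systems and the noise bound are proved only in the linear case. Finally, when an LTI system is not oriented, its behavior does not determine its relation, so further progress there needs additional assumptions, for example on the distribution of the latent inputs.

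\end{document}
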